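# Minimax Regret of Fair Contextual Combinatorial Sleeping Bandits for Every Quota Vector and Availability Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a contextual combinatorial sleeping bandit with fairness constraints, a learner plays up to $m$ of $N$ intermittently available arms per round, rewards are linear in $d$-dimensional contexts, and arm $a$ is owed a fraction $f_a$ of the $T$ rounds. The known bound on the time-average regret is $\frac{N}{2V}+O(d\sqrt{mN/T}\log T)$, where $V$ is a control parameter, and the accompanying fairness guarantee needs strictly feasible quotas. We determine the minimax regret, up to one logarithmic factor, for each availability law and feasible quota vector. For unit weights, $d\ge2$ and large $T$, it is $\Psi\sqrt{d/T}$, where $\Psi\le\sqrt{mN}$ measures how much choice the quotas and the sleeping pattern leave to the learner. The upper bound is attained by an index algorithm that knows neither the horizon nor any distribution. It keeps the fairness deficit of arm $a$ at $\widetilde O(\sqrt{f_a(1-f_a)T}+1)$, even on the boundary of the feasibility region. The lower bound holds even for learners that ignore the quotas. For strictly feasible quotas, the violation at a given large horizon can be removed at an extra cost independent of $d$.**

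***Index Terms*—Contextual Bandits, Combinatorial Bandits, Sleeping Bandits, Fairness, Minimax Regret**

## I. Introduction

In a multi-armed bandit (MAB) problem, a learner discovers the rewards of its actions only by trying them. Recommendation and scheduling systems add several features to this model. They play several arms at once, some arms are temporarily asleep, and contracts promise each arm a minimum share of the rounds. They also observe contexts that predict the rewards.

The manuscript [1] combines these features. Its algorithm, CLFC, adds virtual queue lengths to LinUCB indices. Its main theorem [1, Theorem 2] bounds the time-average regret by
$$\frac{N}{2V}+O\Big(\omega_{\max}\,d\sqrt{\frac{mN}{T}}\log T\Big),\tag{1}$$
where $\omega_{\max}$ is the largest arm weight. If all quotas can be raised by $\phi>0$, the long-run total queue length is at most $(N/2+Vm\omega_{\max})/\phi$.

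This leaves three gaps. The bound (1) is linear in $d$, although $\sqrt d$ is attainable without quotas. The fairness guarantee degenerates as $\phi\to0$. Finally, (1) depends on neither the quotas nor the availability law, so it does not say how they affect the difficulty of learning.

We address all three gaps with a new algorithm, Epoch-based Learning with Fairness Constraints (ELFC). The central quantity is the *discretion index*
$$\Psi(\boldsymbol f)=\max_z\sum_{a=1}^N\sqrt{\mathbb E\big[z_a(M)(1-z_a(M))\big]}.$$
Here $z_a(M)$ is the probability of playing $a$ when the available set is $M$. The maximum is over rules that fill as many slots as possible and meet the quotas. Our results are as follows.

- On every feasible instance, ELFC has time-average regret $O(\omega_{\max}\sqrt{dmN/T}\log(NT))$. Up to a lower-order term, $\sqrt{mN}$ can be replaced by $\Psi(\boldsymbol f)$ (Theorem 2).
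- For every availability law and feasible $\boldsymbol f$, the rate $\Psi(\boldsymbol f)\sqrt{d/T}$ is unavoidable (Theorem 3).
- The deficit of each arm is optimal up to logarithms in the worst case over availability laws, and its bound involves neither $\phi$ nor $d$ (Theorem 1). Strictly feasible quotas can be met in full at a dimension-free extra cost (Corollary 1).

The gain over (1) is a factor $\sqrt{dmN}/\Psi$, up to logarithms. It is at least $\sqrt d$ and can be of order $\sqrt{dmN}$ or more.

Section II reviews earlier work, and Section III defines the problem. Section IV presents ELFC, and Section V states its guarantees and the lower bound. Section VI evaluates the rate in examples, and Section VII concludes. Full proofs are in the Appendix.

## II. Related Work

Combinatorial sleeping bandits with minimum selection fractions were introduced in [2], without contexts. Thompson sampling for that model is analyzed in [3], and regularity of service in fair combinatorial bandits in [4]. The work closest to ours is the contextual extension [1].

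Without constraints, the confidence ellipsoids of [5] give regret linear in $d$. For finitely many arms, layered elimination achieves $\sqrt d$ [6], [7], and [8] extends this to multiple plays. These methods keep the samples of each layer independent of its reward noise. A fairness queue shared by the layers destroys that independence, because it records decisions based on all earlier rewards.

General long-term constraints have been studied extensively. The algorithm of [9] has zero violation after an initial period, but it needs a Slater margin and its regret is linear in the dimension. Cumulative regret and violation $\widetilde O(\sqrt T)$ without a margin are obtained in [10] and [11]. The latter also proves logarithmic regret on non-degenerate instances, a guarantee that is incomparable with ours. Both rely on optimistic estimates that remain valid under adaptive sampling, and with the ellipsoids of [5] this again costs a factor $d$. Reductions to online regression [12]–[14] give at best $N\sqrt{dT}$ in our model when $m=1$, since there are $N$ actions and $Nd$ parameters. For packing constraints, [15] obtains sublinear dependence on the dimension when contexts are non-degenerate. We make no such assumption. To our knowledge, no earlier result identifies the contextual minimax rate as a function of the quotas and the availability law.

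Several of our tools are borrowed. Updating design matrices without looking at rewards appears in [16], [17]. Bounding a policy's estimation error by its suboptimality, inductively over epochs, comes from [18], [19]. It was adapted to knapsacks in [20], using a multiplier that measures sensitivity to the constraints. Our multiplicative queues are a form of exponential Lyapunov function [21], with the product update of [22]. The lower bound uses Assouad's method [23]. What we add is a telescoping comparison of each epoch with all *later* epochs. Rising quotas make this comparison free of multipliers, and it charges an arm only where two nearly fair policies disagree about it.

## III. Problem Formulation

### A. Model and Fairness Constraints

There are $N\ge2$ arms, and $1\le m\le N$. In round $t=0,1,\dots$, the learner sees the available set $M_t$ and plays $U_t\subseteq M_t$ with $|U_t|\le m$. It observes $r_{t,a}\in[0,1]$ for $a\in U_t$ and earns $\sum_{a\in U_t}\omega_ar_{t,a}$. The weights $\omega_a>0$ are known, with extremes $\omega_{\min}$ and $\omega_{\max}$.

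Let $y_{t,a}=\mathbb 1\{a\in U_t\}$. Given quotas $\boldsymbol f\in[0,1]^N$, we require
$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[y_{t,a}]\ge f_a\quad\text{for all }a.\tag{2}$$
In finite time we measure fairness by the virtual queues of [1], [2]:
$$Q_{0,a}=0,\qquad Q_{t+1,a}=\max\{Q_{t,a}+f_a-y_{t,a},0\}.$$
Thus $\max_{t\le T}Q_{t,a}$ is the largest deficit of arm $a$ over any interval of the first $T$ rounds.

### B. Contextual Information

Before acting, the learner also sees $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|\le1$ for each $a\in M_t$. We set $x_{t,a}=0$ for sleeping arms and write $Z_t=(M_t,(x_{t,a})_a)$. The pairs $(Z_t,(r_{t,a})_a)$ are i.i.d. with an unknown law, and
$$\mathbb E[r_{t,a}\mid Z_t]=x_{t,a}^\top\theta_a\quad(a\in M_t),\qquad\|\theta_a\|\le1.$$
Subject to this, dependence within a round is arbitrary. The law of $M_t$ is denoted by $\nu$.

The i.i.d. assumption is not spelled out in [1]. Its regret proof takes the oracle's current choice to be independent of the queues and fair in expectation in each round, which is what this assumption provides.

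### C. Regret

Let
$$\Delta(M)=\Big\{z\in[0,1]^N:\ z_a=0\text{ for }a\notin M,\ \textstyle\sum_az_a=\min(m,|M|)\Big\}.$$
This is the convex hull of the indicators of the largest playable subsets of $M$. A *policy* is a measurable map $\pi$ with $\pi(Z)\in\Delta(M)$. Filling all slots loses nothing, since an extra play harms neither reward nor fairness.

We write $\langle h\rangle$ for the average of $h(Z)$ over a fresh observation $Z$. If $h$ depends on the run of the algorithm, that run is held fixed. The vector $\boldsymbol f$ is *feasible* if $\langle\pi\rangle\ge\boldsymbol f$ for some policy. This property depends on the environment only through $\nu$. Define
$$J(\pi)=\sum_a\omega_a\langle\pi_a\,x_a^\top\theta_a\rangle,\qquad v(\boldsymbol f)=\sup\{J(\pi):\langle\pi\rangle\ge\boldsymbol f\}.$$
The time-average regret of an algorithm $A$ is
$$R_A(T)=v(\boldsymbol f)-\frac1T\,\mathbb E\sum_{t=0}^{T-1}\sum_{a\in U_t}\omega_ar_{t,a}.$$
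An oracle that knows the parameters and all observations in advance, and meets the quotas in expectation, earns at most $Tv(\boldsymbol f)$. Indeed, the average over $t$ of its rules $\mathbb E[y_t\mid Z_t=\cdot\,]$ has the same frequencies and average reward.

Finally, put $\sigma_a=\sqrt{f_a(1-f_a)}$ and $F=\sum_af_a$, and define
$$\Psi(\boldsymbol f)=\max\Big\{\sum_a\sqrt{\mathbb E_\nu[z_a(1-z_a)]}:\ z(M)\in\Delta(M)\ \forall M,\ \ \mathbb E_\nu z\ge\boldsymbol f\Big\},$$
$$H(\boldsymbol f)=\sum_a\sigma_a+\sqrt{N(m-F)}.$$

**TABLE I: Notations**

| Notation | Description |
|---|---|
| $\nu$ | Law of the available set |
| $\langle\pi\rangle$, $J(\pi)$ | Selection frequencies and value of policy $\pi$ |
| $\Psi$, $H$ | Discretion index and its closed-form upper bound |
| $\ell$ | $\log(NT)$, where $T\ge2$ throughout |
| $C$, $C_1$, $C_2$ | Absolute constants ($C$ may vary between uses) |

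## IV. ELFC: Online Learning Algorithm

ELFC runs in epochs $k=1,2,\dots$ of lengths $n_k=2^k$. For $k\ge0$, set
$$L_k=4\log(64Nn_k),\qquad\beta_k=\sqrt{L_k},\qquad\delta_{k,a}=\sigma_a\sqrt{\frac{L_k}{n_k}}+\frac{32L_k}{n_k},$$
$$g_{k,a}=\max\{f_a-16\delta_{k,a},0\},\qquad\eta_{k,a}=\frac{L_k}{n_k\delta_{k,a}},\qquad\rho_k=\frac1{Nn_k}.$$

Throughout epoch $k$, rewards are predicted by a ridge estimate $\hat\theta_{k-1,a}$ fitted to epoch $k-1$ alone. The design matrix $A_{t,a}$ restarts at the identity and is updated in every round. Consequently, no decision in an epoch depends on the rewards of that epoch. This permits a confidence radius $\beta_k$ that does not grow with $d$.

**Queueing dynamics for fairness constraints.** Each arm has a multiplicative queue $W_{t,a}$, which restarts at $\rho_k$, and a price $\lambda_{t,a}=\eta_{k,a}W_{t,a}$. The update is
$$W_{t+1,a}=W_{t,a}+\lambda_{t,a}(g_{k,a}-y_{t,a})+\rho_k.\tag{3}$$
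The working quotas $g_k$ rise toward $\boldsymbol f$. They rise fast enough that each epoch meets, in conditional expectation, the working quotas of all earlier epochs.

**Arm selection.** ELFC plays the $\min(m,|M_t|)$ available arms with the largest indices
$$\big[x_{t,a}^\top\hat\theta_{k-1,a}\big]_0^1+4\beta_k\sqrt{x_{t,a}^\top A_{t,a}^{-1}x_{t,a}}+\lambda_{t,a}.\tag{4}$$
Here $[\cdot]_0^1$ clips to $[0,1]$, and ties are broken by arm number.

**Remarks.** With rank-one updates, a round takes $O(Nd^2)$ operations, as for CLFC. There is no control parameter to tune, and $\Psi$ is never computed.

**Algorithm 1** Epoch-based Learning with Fairness Constraints (ELFC)

1. Set $\hat\theta_{0,a}=0$ for all $a$.
2. For $k=1,2,\dots$:
   - Set $A_a\leftarrow I_d$, $b_a\leftarrow0$ and $W_a\leftarrow\rho_k$ for all $a$.
   - In each of the next $n_k$ rounds:
     - Observe $Z_t$ and play $U_t$ according to (4).
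     - For $a\in U_t$, add $x_{t,a}x_{t,a}^\top$ to $A_a$ and $(\omega_a/\omega_{\max})r_{t,a}x_{t,a}$ to $b_a$.
     - Update every $W_a$ by (3).
   - Set $\hat\theta_{k,a}=A_a^{-1}b_a$ for all $a$.

## V. Theoretical Results

We give an outline after each theorem. The complete arguments are in the Appendix.

### A. Fairness Constraint Satisfaction

**Theorem 1.** *Let $\boldsymbol f$ be feasible. For every $T\ge2$, ELFC satisfies*
$$\max_{t\le T}Q_{t,a}\le C_1\big(\sigma_a\sqrt{T\ell}+\ell^2\big)$$
*simultaneously for all arms, with probability at least $1-1/T$. The same bound holds for $\mathbb E\max_{t\le T}Q_{t,a}$. In particular, (2) holds.*

*Proof outline.* Comparison with a fair policy shows that $\mathbb E\sum_aW_{t,a}$ grows only polynomially. On the other hand, $W_{t,a}$ is exponentially large in the deficit of arm $a$, after a variance correction. Taking logarithms bounds the deficit. See Appendix A.

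**Remark.** The term $\sigma_a\sqrt T$ is necessary. For any $\boldsymbol f$ with $F\le m$, there is a law with $|M|\le m$ and $\Pr(a\in M)=f_a$ for all $a$. Then $\boldsymbol f$ is feasible, yet every algorithm has
$$\mathbb EQ_{T,a}\ge\mathbb E\big(f_aT-\mathrm{Bin}(T,f_a)\big)^+=(1+o(1))\,\sigma_a\sqrt{T/(2\pi)}.$$
For fixed $V$ and $\phi>0$, CLFC keeps bounded queues, but then (1) does not vanish. With $V\asymp\sqrt T$, its queue bound grows as $\sqrt T/\phi$.

### B. Regret Upper Bound on Reward

**Theorem 2.** *Let $\boldsymbol f$ be feasible. For every $T\ge2$, ELFC satisfies*
$$R_A(T)\le C\omega_{\max}\,\ell\sqrt{\frac dT}\ \min\left\{\sqrt{mN},\ \ H(\boldsymbol f)+\frac{N\ell^{3/2}}{\sqrt T},\ \ \Psi(\boldsymbol f)+N^{3/2}\Big(\frac\ell T\Big)^{1/4}\right\}.\tag{5}$$

*Proof outline.* Rule (4) ensures that a nearly fair policy either has a low estimated value or differs from the epoch's policy mainly in well-explored directions. We apply this to the oracle and to the policies of all later epochs. The estimation errors then telescope, which gives
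$$\frac{T\,R_A(T)}{\omega_{\max}}\le6m+3K+18\sum_{k=1}^KL_k\sqrt{dn_k}\;\Psi(g_{k-1}),\tag{6}$$
where $K$ is the epoch containing round $T-1$. Three estimates of $\Psi(g_{k-1})$ give (5). See Appendices B and C.

Theorem 2 allows the deficits of Theorem 1. Raising the quotas slightly removes the shortfall at a given horizon and preserves the $\sqrt d$ dependence.

**Corollary 1.** *Fix $T$ and let $\xi_a=C_2(\sigma_a\sqrt{\ell/T}+\ell^2/T)$. Suppose $\boldsymbol f+\xi$ is feasible, as holds for all large $T$ when $\boldsymbol f$ has a positive margin. Run ELFC with quotas $\boldsymbol f+\xi$. Then $\sum_{t<T}y_{t,a}\ge f_aT$ for all $a$, both in expectation and with probability at least $1-1/T$. The regret against $v(\boldsymbol f)$ is at most twice the right side of (5) plus*
$$\omega_{\max}\Lambda\|\xi\|_1,$$
*where one can take $\Lambda=N-1$ in general, and $\Lambda=2$ if no arm ever sleeps.*

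### C. Regret Lower Bound

**Theorem 3.** *Fix an availability law $\nu$, a feasible $\boldsymbol f$, a dimension $d\ge2$ and a horizon $T$. For every algorithm $A$, even one that knows $\nu$ and ignores the quotas, some instance with availability law $\nu$ gives*
$$R_A(T)\ge\omega_{\min}\left(\frac{\Psi(\boldsymbol f)}{128}\sqrt{\frac{d-1}T}-\frac{Nd^{3/2}}{4096\,T}\right).$$
*Moreover, $\Psi\le H$ always, and $\Psi\ge H/3$ if no arm sleeps and $m\le N/2$.*

*Proof outline.* Draw two arm sets from a rule attaining $\Psi$. Give informative contexts only to the arms on which the sets disagree. An oracle can exploit these contexts without changing any selection frequency, whereas a learner must estimate $d-1$ signs per arm. See Appendix E.

**Remark.** Take unit weights, $d\ge2$, $\Psi>0$ and $T\ge\max\{(Nd/\Psi)^2,\ N^6\ell/\Psi^4\}$. Theorems 2 and 3 give
$$\frac{\Psi}{200}\sqrt{\frac dT}\ \le\ \inf_A\ \sup\ R_A(T)\ \le\ C\,\Psi\sqrt{\frac dT}\,\log(NT),\tag{7}$$
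where the supremum is over instances with the given $\nu$ and $\boldsymbol f$. The infimum may be taken over all algorithms or only over those satisfying the guarantee of Theorem 1.

If no arm sleeps, the extra term in Corollary 1 is absorbed by the middle bound of (5). Hence, for $m\le N/2$, strictly feasible quotas and large $T$, (7) then also holds for algorithms required to meet the quotas in full, in the sense of that corollary.

## VI. Performance Evaluation

We evaluate the rate analytically in three settings with unit weights, and report no experiments. The coefficient in (1) is $d\sqrt{mN}$ in all three, whereas ours is $\Psi\sqrt d$.

*1) Product Recommendation:* One display slot is fully sold, so $m=F=1$, and no product sleeps. Suppose $f_a\propto a^{-\alpha}$ for a fixed $\alpha>1$. Then $\Psi\asymp\sum_a\sigma_a$, which has order $N^{1-\alpha/2}$ for $\alpha<2$, order $\log N$ for $\alpha=2$, and order $1$ for $\alpha>2$. In the last case the leading term depends on the catalogue size only through $\ell$.

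*2) Channel Allocation:* If at most $m$ channels are usable, all of them are played and $z_a(1-z_a)=0$. By Cauchy–Schwarz, $\Psi\le\sqrt{mN\Pr(|M|>m)}$. Only congested rounds contribute to the leading term.

*3) Priority Contracts:* Let $m=1$, let arms be awake independently with probability $1/N$, and let $f_a=N^{-1}(1-1/N)^{a-1}$. The quotas of each set $\{1,\dots,a\}$ exhaust its availability, so the only fair policy plays the lowest-numbered available arm. Thus $\Psi=0$, although $H\asymp\sqrt N$. Without being told $\nu$, ELFC has time-average regret $\widetilde O(T^{-3/4})$ for fixed $N$ and $d$.

## VII. Conclusions

The discretion index determines the minimax regret of fair contextual combinatorial sleeping bandits, and one index rule attains this rate up to a logarithm without a feasibility margin. Our upper and lower bounds still differ by the factors $\log(NT)$ and $\omega_{\max}/\omega_{\min}$. We also do not know the optimal extra cost of meeting the quotas in full when arms sleep.

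## VIII. Appendix

In Appendices A–D we take unit weights. This loses no generality: multiply $r_{t,a}$ and $\theta_a$ by $\omega_a/\omega_{\max}$, as the algorithm does, and multiply the resulting regret by $\omega_{\max}$.

Since $N\ge2$, we have $L_{k-1}/L_k\ge7/8$. So $n_k/L_k$ grows by a factor of at least $7/4$ per epoch. Using $\sqrt{7/4}\ge21/16$, the definitions give
$$\beta_k\ge4,\quad\eta_{k,a}\le\tfrac1{32},\quad\eta_{k,a}\sigma_a^2\le\delta_{k,a},\quad21\delta_{k,a}\le16\delta_{k-1,a},\quad g_{k-1}\le g_k\le\boldsymbol f.\tag{8}$$

The epoch $K$ containing round $T-1$ satisfies $T/2<n_K\le T+1$. Hence $K=O(\ell)$ and $L_K=\Theta(\ell)$. Let $\mathcal G_k$ be the history before epoch $k$, and fix any policy $\pi^*$ with $\langle\pi^*\rangle\ge\boldsymbol f$.

### A. Proof of Theorem 1

Let $D_{k,a}$ be the maximum of $\sum_{t\in I}(g_{k,a}-y_{t,a})$ over intervals $I$ within epoch $k$, including the empty interval.

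**Lemma 1.** *For each epoch $k$, the following hold.*

*(a) Every initial segment $I$ of the epoch satisfies $\sum_{t\in I}\lambda_t\cdot(y_t-g_k)\le1$.*

*(b) There is a random variable $\Xi_k\ge1$ with $\mathbb E[\Xi_k\mid\mathcal G_k]\le\exp(L_k)$ such that*
$$D_{k,a}\le n_k\delta_{k,a}\Big(3+\frac{2\log\Xi_k}{L_k}\Big)\quad\text{for all }a.$$
*In particular, $\mathbb E[D_{k,a}\mid\mathcal G_k]\le5n_k\delta_{k,a}$.*

*Proof.* Drop the index $k$ and number the epoch's rounds $0,\dots,n-1$. Let $W_n$ be the value after the last update. By (3),
$$W_{t+1,a}=W_{t,a}\big(1+\eta_a(g_a-y_{t,a})\big)+\rho\ \ge\ \rho=W_{0,a}.$$
Summing (3) over arms and rounds gives, for $s\le n$,
$$\sum_{t<s}\lambda_t\cdot(y_t-g)=\sum_a(W_{0,a}-W_{s,a})+sN\rho\le1.$$
This is (a).

The sum of the first two terms of (4) lies in $[0,5\beta]$. Since $y_t$ maximizes the total index over $\Delta(M_t)$,
$$\lambda_t\cdot(\pi^*(Z_t)-y_t)\le5m\beta.$$
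The prices are nonnegative and determined before $Z_t$ is drawn, and $\langle\pi^*\rangle\ge g$. Therefore $\mathbb E[\lambda_t\cdot(g-y_t)\mid\mathcal G]\le5m\beta$. By (3), for $t\le n$,
$$\mathbb E\Big[\sum_aW_{t,a}\,\Big|\,\mathcal G\Big]\le2+5nm\beta\le6nN\beta.$$
Put $\Xi=\rho^{-1}\sum_{t=1}^n\sum_aW_{t,a}$. As $\beta\le16Nn$, we get $\mathbb E[\Xi\mid\mathcal G]\le6N^2n^3\beta\le(64Nn)^4=\exp(L)$.

Now fix an arm, drop its index, and take an interval $[s,t)$ with $D=\sum_{i=s}^{t-1}(g-y_i)>0$. The recursion gives
$$\Xi\ge W_t/\rho\ge\prod_{i=s}^{t-1}\big(1+\eta(g-y_i)\big).$$
We use three elementary facts:

- $\log(1+u)\ge u-u^2$ for $u\ge-1/2$;
- $(g-y)^2=g(1-g)+(2g-1)(g-y)$ for $y\in\{0,1\}$;
- $g(1-g)\le\sigma^2+16\delta$, since $u(1-u)$ is 1-Lipschitz on $[0,1]$.

They yield
$$\log\Xi\ge\eta D-\eta^2\big(ng(1-g)+D\big)\ge\tfrac12\eta D-\eta^2n(\sigma^2+16\delta).$$
By (8) and $1/\eta=n\delta/L$, this gives $D\le2n\delta(\log\Xi)/L+3n\delta$. The last assertion of the lemma follows from Jensen's inequality. □

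*Proof of Theorem 1.* Split any interval at the epoch boundaries. Since $f_a-g_{k,a}\le16\delta_{k,a}$,
$$\max_{t\le T}Q_{t,a}\le\sum_{k\le K}\big(16n_k\delta_{k,a}+D_{k,a}\big).$$
By Lemma 1, the expectation of the right side is at most
$$21\sum_{k\le K}\big(\sigma_a\sqrt{n_kL_k}+32L_k\big)=O(\sigma_a\sqrt{T\ell}+\ell^2).\tag{9}$$

By Markov's inequality, with probability at least $1-1/T$ we have $\log\Xi_k\le L_k+\log(KT)$ for all $k\le K$. On this event, $\max_{t\le T}Q_{t,a}$ exceeds the left side of (9) by at most
$$2\log(KT)\sum_{k\le K}\big(\sigma_a\sqrt{n_k/L_k}+32\big)=O(\sigma_a\sqrt{T\ell}+\ell^2),$$
because $n_k/L_k$ grows geometrically. Finally, $\sum_{t<T}y_{t,a}\ge f_aT-Q_{T,a}$ gives (2). □

### B. Sensitivity to the Quotas

**Lemma 2.** *Let $0\le h\le h'$ with $h'$ feasible, and let $\Lambda$ be as in Corollary 1. For any observation $Z$ that includes $M\sim\nu$, and any mean rewards $\mu_a(Z)\in[0,1]$,*
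$$v(h)\le v(h')+\Lambda\|h'-h\|_1.$$
*Furthermore, $\Psi(h)\le\Psi(h')+\sqrt{2N\Lambda\|h'-h\|_1}$.*

*Proof.* For $\lambda\ge0$, let
$$\Phi(\lambda)=\Big\langle\max_{z\in\Delta(M)}z\cdot(\mu+\lambda)\Big\rangle-\lambda\cdot h'.$$
Policies form a convex, weak-$*$ compact subset of $L^\infty$. So the pairs $(J(\pi),\langle\pi\rangle)$ form a compact convex set. It follows that $v(h')$ is attained and, by the minimax theorem, equals $\inf_{\lambda\ge0}\Phi(\lambda)$. Weak duality gives $v(h)\le\Phi(\lambda)+\lambda\cdot(h'-h)$. It therefore suffices to move any $\lambda\ge0$ into $[0,\Lambda]^N$ without increasing $\Phi$.

*General availability.* Obtain $\lambda'$ by lowering the prices in a set $S$ by a common amount $c\ge0$. Suppose that $S$ contains all arms, or that $\lambda'_a\ge\lambda'_b+1$ whenever $a\in S$ and $b\notin S$. Then some maximizer for $\lambda'$ plays $\min(m,|M\cap S|)$ arms of $S$. Evaluating it at $\lambda$ gives
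$$\Phi(\lambda)-\Phi(\lambda')\ge c\Big(\mathbb E\min(m,|M\cap S|)-\sum_{a\in S}h'_a\Big)\ge0,$$
by feasibility of $h'$. Such moves shrink each gap between consecutive sorted prices to at most $1$, and then shift the smallest price to $0$. The result lies in $[0,N-1]^N$.

*No sleeping.* Let $c$ be the $m$-th largest price, and let $\lambda'$ be $\lambda$ clipped to $[c-1,c+1]$. Select the top $m$ arms by $\mu+\lambda'$, breaking ties toward larger original prices.

An arm with $\lambda_a>c+1$ outranks every arm with original price at most $c$, so it is selected. An arm with $\lambda_a<c-1$ is outranked by every arm with original price at least $c$, so it is not selected. Evaluating this selection at $\lambda$ gives
$$\Phi(\lambda)-\Phi(\lambda')\ge\sum_{a:\lambda_a>c+1}(\lambda_a-\lambda'_a)(1-h'_a)+\sum_{a:\lambda_a<c-1}(\lambda'_a-\lambda_a)h'_a\ge0.$$
A common shift then moves $\lambda'$ into $[0,2]^N$.

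*The bound on $\Psi$.* Let $z$ attain $\Psi(h)$. Given $M$, draw $U\subseteq M$ of size $\min(m,|M|)$ with marginals $z(M)$. Apply the first part to the observation $(M,U)$ and the rewards $\mu_a=\mathbb 1\{a\in U\}$, for which $v(h)=\mathbb E|U|$. We obtain a policy $\pi'$ with $\langle\pi'\rangle\ge h'$ and
$$\mathbb E\|\pi'-\mathbb 1_U\|_1=2\,\mathbb E\sum_{a\in U}(1-\pi'_a)\le2\Lambda\|h'-h\|_1.$$
The rule $z'=\mathbb E[\pi'\mid M]$ is admissible for $\Psi(h')$, and $\mathbb E\|z'-z\|_1$ obeys the same bound. Hence
$$\Psi(h)\le\Psi(h')+\sum_a\sqrt{\mathbb E|z_a-z'_a|}\le\Psi(h')+\sqrt{2N\Lambda\|h'-h\|_1}.\qquad\square$$

### C. Proof of Theorem 2

Define the following functions of a fresh observation $Z$:
$$\mu_a=x_a^\top\theta_a,\qquad\hat\mu_{k,a}=[x_a^\top\hat\theta_{k-1,a}]_0^1,\qquad w_{t,a}=\sqrt{x_a^\top A_{t,a}^{-1}x_a}\le1.$$
Note that $\mu_a\in[0,1]$ almost surely. Let $\pi_t(Z)$ be the indicator of the set that ELFC would play in round $t$ on seeing $Z$. The maps $\pi_t$ and $w_t$ are determined before round $t$, and $y_t=\pi_t(Z_t)$. Any bounded $h$ determined before round $t$ satisfies $\mathbb Eh(Z_t)=\mathbb E\langle h\rangle$, also conditionally on an earlier history.

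Let $I_k$ be the set of rounds $t<T$ in epoch $k$. Only $I_K$ can be incomplete. Define
$$\bar\pi_k=\frac1{n_k}\Big(\sum_{t\in I_k}\pi_t+(n_k-|I_k|)\pi^*\Big)\quad(k\le K),\qquad\bar\pi_{K+1}=\pi^*.$$
The comparators for epoch $k$ are the later policies $\mathcal C_k=\{\bar\pi_{k+1},\dots,\bar\pi_{K+1}\}$. Since $\mathcal C_K=\{\pi^*\}$, for all $k\le K$ we have
$$\sum_{t\in I_k}(\pi-\pi_t)=n_k(\pi-\bar\pi_k)\qquad(\pi\in\mathcal C_k).\tag{10}$$
With $G(\pi)=J(\pi)-J(\pi^*)$, the cumulative regret against $\pi^*$ equals $-\sum_{k\le K}n_k\mathbb EG(\bar\pi_k)$.

Let $\bar A_{k,a}$ be the design matrix after the rounds $I_k$, and let $\bar w_{k,a}=(x_a^\top\bar A_{k,a}^{-1}x_a)^{1/2}$. Then $\bar w_{k,a}\le w_{t,a}$ for $t\in I_k$. For an $\mathbb R^N$-valued function $h$, put
$$\hat J_k(h)=\sum_a\langle h_a\hat\mu_{k,a}\rangle,\qquad|h|_k=\sum_a\langle|h_a|\,\bar w_{k,a}\rangle.$$
The functionals $J$ and $\hat J_k$ are linear, and $|\cdot|_k$ is a seminorm.

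*1) Later epochs meet earlier quotas:* We claim that
$$\mathbb E[\langle\bar\pi_j\rangle\mid\mathcal G_j]\ge g_{j-1}\qquad(1\le j\le K+1).\tag{11}$$
This is immediate for $j=K+1$. For $j\le K$, Lemma 1(b) and $\langle\pi^*\rangle\ge g_j$ show that the left side is at least $g_j-5\delta_j$. By (8),
$$g_j-5\delta_j\ge\boldsymbol f-21\delta_j\ge\boldsymbol f-16\delta_{j-1}.$$
The left side of (11) is also nonnegative, which proves the claim.

*2) Bounding the estimation error:* Fix $k<K$. Condition on $\mathcal G_k$ and $(Z_t)_{t\in I_k}$. This fixes all selections in epoch $k$. The rewards of that epoch remain independent across rounds, with their original conditional means. For a fixed vector $x$,
$$x^\top(\hat\theta_{k,a}-\theta_a)=\sum_{t\in I_k}c_t(r_{t,a}-x_{t,a}^\top\theta_a)-x^\top\bar A_{k,a}^{-1}\theta_a,\qquad c_t=y_{t,a}\,x^\top\bar A_{k,a}^{-1}x_{t,a}.$$
Write $w^2=x^\top\bar A_{k,a}^{-1}x$. Then $\sum_tc_t^2\le w^2$ and $|x^\top\bar A_{k,a}^{-1}\theta_a|\le w$. By Hoeffding's inequality, the absolute error exceeds $\beta_kw$ with probability at most
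$$2\exp(-2(\beta_k-1)^2)\le2\exp(-L_k).$$
Clipping cannot increase the error. Thus, by Fubini's theorem, the quantity
$$\tau_k=\sum_a\big\langle\mathbb 1\{|\hat\mu_{k+1,a}-\mu_a|>\beta_k\bar w_{k,a}\}\big\rangle$$
satisfies $\mathbb E\tau_k\le2N\exp(-L_k)\le1/n_{k+1}$. Since errors are at most $1$, on every run and for all policies $\pi,\pi'$,
$$|(J-\hat J_{k+1})(\pi-\pi')|\le\beta_k|\pi-\pi'|_k+\tau_k.\tag{12}$$

*3) Bounding one epoch:* Fix $k\le K$ and $\pi=\bar\pi_j\in\mathcal C_k$. For $t\in I_k$, rule (4) gives, for every $Z$,
$$\sum_a(\pi_a-\pi_{t,a})(\hat\mu_{k,a}+4\beta_kw_{t,a}+\lambda_{t,a})\le0.$$
This holds on every run, so it does not matter that $\pi$ depends on the future. As $\pi_{t,a}\in\{0,1\}$,
$$\pi_a-\pi_{t,a}=|\pi_a-\pi_{t,a}|-2\pi_{t,a}(1-\pi_a).$$
Substitute this identity in the bonus term, average over $Z$, and sum over $t\in I_k$. By $w_{t,a}\ge\bar w_{k,a}$, (10) and the triangle inequality,
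$$n_k\big[\hat J_k(\pi-\bar\pi_k)+4\beta_k|\pi-\bar\pi_k|_k\big]\le8\beta_k\sum_aX_a+Y,\tag{13}$$
where
$$X_a=\sum_{t\in I_k}\langle\pi_{t,a}(1-\pi_a)w_{t,a}\rangle,\qquad Y=\sum_{t\in I_k}\lambda_t\cdot\langle\pi_t-\pi\rangle.$$

*The price term.* For $t\in I_k$, the vector $\lambda_t$ is bounded, nonnegative and $\mathcal G_j$-measurable. By (11) and $g_{j-1}\ge g_k$, we have $\mathbb E[\lambda_t\cdot\langle\pi\rangle]\ge\mathbb E[\lambda_t\cdot g_k]$. Lemma 1(a) then gives
$$\mathbb EY\le\mathbb E\sum_{t\in I_k}\lambda_t\cdot(y_t-g_k)\le1.$$

*The exploration term.* By Cauchy–Schwarz and $\sum_{t\in I_k}\pi_t\le n_k\bar\pi_k$,
$$(\mathbb EX_a)^2\le n_k\,\mathbb E\langle\bar\pi_{k,a}(1-\pi_a)\rangle\cdot\mathbb E\sum_{t\in I_k}y_{t,a}w_{t,a}(Z_t)^2.\tag{14}$$
The last sum is the elliptical potential [5]. Each play multiplies $\det A_{t,a}$ by $1+w_{t,a}(Z_t)^2$, and $u\le2\log(1+u)$ on $[0,1]$. So the sum is at most
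$$2\log\det\bar A_{k,a}\le2d\log(1+n_k)\le dL_k/2.$$

For the other factor, define $u(M)=\mathbb E[\pi(Z)\mid M]$ and $u'(M)=\mathbb E[\bar\pi_k(Z)\mid M]$. These expectations average over both the run and the fresh contexts. The deterministic rule $z=(u+u')/2$ has $z(M)\in\Delta(M)$, and (11) gives $\mathbb E_\nu z\ge g_{k-1}$. Moreover,
$$\mathbb E[\bar\pi_{k,a}(1-\pi_a)\mid M]\le\min(u'_a,1-u_a)\le2\min(z_a,1-z_a)\le4z_a(1-z_a).$$
Hence (14) yields
$$\sum_a\mathbb EX_a\le\sqrt{2dn_kL_k}\sum_a\sqrt{\mathbb E_\nu[z_a(1-z_a)]}\le\sqrt{2dn_kL_k}\;\Psi(g_{k-1}).$$

Define $\varepsilon_k$ by $n_k\varepsilon_k=12L_k\sqrt{dn_k}\,\Psi(g_{k-1})+2$. Since $8\sqrt2\le12$, (13) gives
$$\mathbb E\big[\hat J_k(\pi-\bar\pi_k)+4\beta_k|\pi-\bar\pi_k|_k\big]\le\varepsilon_k-1/n_k\qquad(\pi\in\mathcal C_k).\tag{15}$$

*4) Summing over epochs:* Put $B_0=3m$ and
$$B_k=\max_{\pi\in\mathcal C_k}\mathbb E\big[G(\pi)+3\beta_k|\pi-\bar\pi_k|_k\big]\qquad(1\le k\le K).$$
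Since $\pi^*\in\mathcal C_k$, we have $B_k\ge0$. We claim that
$$\tfrac43B_k\le\varepsilon_k+\tfrac23B_{k-1}+\tfrac23\,\mathbb EG(\bar\pi_k).\tag{16}$$

For $k=1$, we have $\hat J_1=0$ and $|G|\le m$. By (15), the left side of (16) is at most $\varepsilon_1+\frac43m$, and the right side is at least this.

For $k\ge2$, take $\pi\in\mathcal C_k$. Both $\pi$ and $\bar\pi_k$ belong to $\mathcal C_{k-1}$. By (15), (12) for epoch $k-1$, and the triangle inequality,
$$\begin{aligned}
\mathbb E\big[G(\pi)-G(\bar\pi_k)+4\beta_k|\pi-\bar\pi_k|_k\big]
&\le\varepsilon_k+\beta_{k-1}\mathbb E\big[|\pi-\bar\pi_{k-1}|_{k-1}+|\bar\pi_k-\bar\pi_{k-1}|_{k-1}\big]\\
&\le\varepsilon_k+\tfrac13\big(2B_{k-1}-\mathbb EG(\pi)-\mathbb EG(\bar\pi_k)\big).
\end{aligned}$$
Rearranging and maximizing over $\pi$ proves (16).

Multiply (16) by $3n_k/2$ and use $n_{k+1}=2n_k$:
$$-n_k\mathbb EG(\bar\pi_k)\le\tfrac32n_k\varepsilon_k+n_kB_{k-1}-n_{k+1}B_k.$$
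The sum over $k$ telescopes, with $n_1B_0=6m$ and $B_K\ge0$. Taking the supremum over fair $\pi^*$ proves (6).

*5) Bounding $\Psi(g_k)$:* Fix $k\ge0$. Let $z$ attain $\Psi(g_k)$ and put $\bar z=\mathbb E_\nu z$, so that $\bar z\ge g_k$ and $\sum_a\bar z_a\le m$.

First, $\Psi(g_k)\le\sum_a\sqrt{\bar z_a}\le\sqrt{mN}$.

Second, Jensen's inequality gives $\mathbb E_\nu[z_a(1-z_a)]\le\bar z_a(1-\bar z_a)\le\sigma_a^2+|\bar z_a-f_a|$. Also,
$$\|\bar z-\boldsymbol f\|_1=\sum_a(\bar z_a-f_a)+2\sum_a(f_a-\bar z_a)^+\le m-F+2\|\boldsymbol f-g_k\|_1.$$
Therefore
$$\Psi(g_k)\le H(\boldsymbol f)+\sqrt{2N\|\boldsymbol f-g_k\|_1}.\tag{17}$$
With $b=N\sqrt{L_k/n_k}$, we have $2N\|\boldsymbol f-g_k\|_1\le32Hb+1024b^2\le(H/2+32b)^2$. So
$$\Psi(g_k)\le\tfrac32H(\boldsymbol f)+32N\sqrt{L_k/n_k}.$$

Third, $f_a-g_{k,a}\le\min(1,16\delta_{k,a})\le31\sqrt{L_k/n_k}$. By Lemma 2,
$$\Psi(g_k)\le\Psi(\boldsymbol f)+8N^{3/2}(L_k/n_k)^{1/4}.$$

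Insert each of these three estimates into (6). Use $L_k,K=O(\ell)$, $\sum_{k\le K}n_k^{1/2}=O(T^{1/2})$ and $\sum_{k\le K}n_k^{1/4}=O(T^{1/4})$. The term $6m+3K$ is absorbed in each case, and (5) follows. □

### D. Proof of Corollary 1

Let $\boldsymbol f'=\boldsymbol f+\xi$ and $C_2=2C_1+C_1^2$. We have $\sqrt{f'_a(1-f'_a)}\le\sigma_a+\sqrt{\xi_a}$. So Theorem 1 bounds the deficit of arm $a$ relative to $\boldsymbol f'$, in expectation and with the stated probability, by
$$C_1\big(\sigma_a\sqrt{T\ell}+\ell^2+\sqrt{\xi_aT\ell}\big)\le\Big(C_1+\frac{C_1^2}2\Big)\big(\sigma_a\sqrt{T\ell}+\ell^2\big)+\frac{T\xi_a}2=T\xi_a.$$
This proves the fairness claim.

Next, $\Psi(\boldsymbol f')\le\Psi(\boldsymbol f)$ by definition. Feasibility gives $\|\xi\|_1\le m-F$, so $H(\boldsymbol f')\le H(\boldsymbol f)+\sqrt{N\|\xi\|_1}\le2H(\boldsymbol f)$. Apply Theorem 2 to $\boldsymbol f'$, and add the bound $v(\boldsymbol f)-v(\boldsymbol f')\le\Lambda\|\xi\|_1$ from Lemma 2. □

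### E. Proof of Theorem 3

It suffices to treat unit weights. For general weights, multiply the rewards and the parameter of arm $a$ below by $\omega_{\min}/\omega_a$.

*1) The instances:* Let $z$ attain $\Psi(\boldsymbol f)$. Put $q_a=\mathbb E_\nu[z_a(1-z_a)]$, $d'=d-1$, and
$$\gamma_a=\min\Big\{\frac1{32}\sqrt{\frac{d'}{Tq_a}},\ \frac1{4\sqrt{d'}}\Big\},$$
where the first entry is infinite if $q_a=0$.

In each round draw $M\sim\nu$. Given $M$, draw two independent subsets $U,U'\subseteq M$, each of size $\min(m,|M|)$ and with marginals $z(M)$. Call an arm *contested* if it belongs to exactly one of them. Arm $a$ is contested with probability $2q_a$.

Independently for each arm, draw a uniform index $i_a\in\{1,\dots,d'\}$ and a uniform sign $s_a$. With the standard basis $e_0,\dots,e_{d'}$ of $\mathbb R^d$, set
$$x_a=\begin{cases}(e_0+s_ae_{i_a})/\sqrt2,&a\text{ contested},\\ e_0/\sqrt2,&a\in M\text{ not contested}.\end{cases}$$
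The instances are indexed by $\chi\in\{\pm1\}^{N\times d'}$, with
$$\theta_a=\frac1{\sqrt2}\Big(e_0+2\gamma_a\sum_{i=1}^{d'}\chi_{a,i}e_i\Big).$$
All norms are at most $1$. Given the observation, rewards are independent Bernoulli variables. The mean is $\frac12+\gamma_as_a\chi_{a,i_a}$ for a contested arm and $\frac12$ otherwise. Let $v_0=\frac12\mathbb E\min(m,|M|)$.

*2) The oracle's reward:* Play $U\cap U'$, and pair the arms of $U\setminus U'$ with those of $U'\setminus U$ in numerical order. From each pair play the arm with the larger mean, breaking ties by a fair coin.

Given $(M,U,U')$, the difference of the two means is symmetric about zero. So each arm of a pair is played with probability $1/2$, and the selection frequencies are $\mathbb E_\nu z\ge\boldsymbol f$. A pair $(a,b)$ gains $\max(\gamma_a,\gamma_b)/2\ge(\gamma_a+\gamma_b)/4$ over the baseline $1/2$. The conditional expectation of this selection given $Z$ is a policy with the same frequencies and value. Thus, for every $\chi$,
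$$v(\boldsymbol f)\ge v_0+\frac12\sum_aq_a\gamma_a.\tag{18}$$

*3) The learner's reward:* Draw $\chi$ uniformly. Let $\mathcal H_t$ be the history before round $t$, including the learner's random seed. Fix $(a,i)$, and let $P_\pm$ be the law of $\mathcal H_t$ given $\chi_{a,i}=\pm1$.

A round carries information on this sign only if $a$ is contested and $i_a=i$, which has probability $2q_a/d'$. For $\gamma\le1/4$, the Bernoulli divergence satisfies
$$\mathrm{kl}(\tfrac12+\gamma,\tfrac12-\gamma)=2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2.$$
Apply the chain rule with the other signs fixed, and then joint convexity of the divergence. This gives $\mathrm{KL}(P_+,P_-)\le32Tq_a\gamma_a^2/d'\le1/32$. By Pinsker's inequality,
$$\mathbb E\big|\mathbb E[\chi_{a,i}\mid\mathcal H_t]\big|=\mathrm{TV}(P_+,P_-)\le1/8.$$

The observation $Z_t$ is independent of $(\chi,\mathcal H_t)$, and $y_t$ is a function of $(\mathcal H_t,Z_t)$. Hence, in round $t$,
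$$\mathbb E\big[y_{t,a}\mathbb 1\{a\text{ contested},\,i_a=i\}\,s_a\chi_{a,i}\big]\le\frac{2q_a}{d'}\cdot\frac18.$$
Multiply by $\gamma_a$ and sum over $(a,i)$. The learner's expected reward in any round is then at most $v_0+\frac14\sum_aq_a\gamma_a$. By (18), some $\chi$ has
$$R_A(T)\ge\frac14\sum_aq_a\gamma_a=\sum_a\min\Big\{\frac1{128}\sqrt{\frac{d'q_a}T},\ \frac{q_a}{16\sqrt{d'}}\Big\}.$$
The AM–GM inequality gives
$$\frac{q_a}{16\sqrt{d'}}\ge\frac1{128}\sqrt{\frac{d'q_a}T}-\frac{d'^{3/2}}{4096\,T}.$$
Since $\sum_a\sqrt{q_a}=\Psi(\boldsymbol f)$, the lower bound follows.

*4) Comparing $\Psi$ and $H$:* The derivation of (17), with $\boldsymbol f$ in place of $g_k$, gives $\Psi\le H$.

Suppose now that no arm sleeps and $m\le N/2$. Let $c=(m-F)/(N-F)\le1/2$ and $z_a=f_a+c(1-f_a)$. This rule is admissible, and
$$z_a(1-z_a)=(1-c)\big(\sigma_a^2+c(1-f_a)^2\big)\ge\tfrac14\big(\sigma_a+\sqrt c\,(1-f_a)\big)^2.$$
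Summing the square roots and using $N-F\ge N/2$, we obtain
$$\Psi\ge\frac12\Big(\sum_a\sigma_a+\sqrt{(m-F)(N-F)}\Big)\ge\frac H{\sqrt8}\ge\frac H3.\qquad\square$$
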